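# The Exact Price of Adaptive Composition in Data-Specific Indistinguishability

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-Specific Indistinguishability (DSI) perturbs a training run so that it is statistically close to each of $m$ reference runs. The existing mechanism draws fresh noise in each of $T$ rounds, which multiplies the per-round noise variance by $T$. We ask how much of this factor is necessary for a black-box adaptive optimizer, and we determine the answer exactly. In high dimension, with many references and a small budget, the minimax factor is $r_T$, where

$$r_1=1,\qquad r_{T+1}=1+r_T^2/4 .$$

Thus two rounds cost $5/4$, three cost $89/64$, and the factor increases to $2$. A self-correcting Gaussian mechanism attains this bound in all rounds simultaneously when $T=o(m/\log^2m)$, without clipping. The matching lower bound covers every noise distribution. For the total noise of a run, a simpler mechanism attains the sharp factor $2$ for all $m$ and $T$. The same sequence $r_T$ is the exact price of adaptivity for vector-valued linear queries under Gaussian differential privacy.

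## 1. Introduction

Memorization, data poisoning and copyright all concern the influence of particular data on a trained model. Xiao, Yang and Suh (2025) control this influence by comparing a target dataset $\mathsf U$ with references $\mathsf R_1,\dots,\mathsf R_m$, each of which omits some data. For a single release, they compute the Gaussian noise of least variance that hides the $m$ output differences. For iterative training, they divide the budget among the rounds and repeat the computation.

Their composition theorem accounts exactly for the noise they add. It does not say whether that much noise is needed. The same $m$ references are protected in every round, so randomness spent on them once might be used again. Two elementary mechanisms frame the question. Suppose that all differences have norm at most one, and let $\gamma$ be the budget in squared Mahalanobis distance.

**Fresh Noise**: One round needs expected squared noise $m/\gamma$ in the worst case. Splitting the budget raises this to $Tm/\gamma$ per round.

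**Reused Noise**: Draw $g\sim\mathcal N(0,I_m)$ once and add $Z_tg/\sqrt\gamma$ in round $t$, where the columns of $Z_t$ are the current differences. This protects any number of rounds, and it costs $m/\gamma$ per round if the $Z_t$ are fixed in advance. But the differences depend on earlier iterates, and hence on $g$. If $Z_1=I$ and $Z_2$ is the single row $\operatorname{sign}(g)^\top$, the second round costs at least $2m^2/(\pi\gamma)$.

The first mechanism loses a factor $T$ and the second a factor of order $m$. We show that the necessary loss is below two.

### 1.1. Indistinguishability over Many Rounds

Write $\mathbb P\approx_\gamma\mathbb Q$ if some randomized map sends $\mathcal N(0,1)$ to $\mathbb P$ and $\mathcal N(\sqrt\gamma,1)$ to $\mathbb Q$ (Dong et al., 2022). Every $f$-divergence between $\mathbb P$ and $\mathbb Q$, in either order, is then at most its value for that Gaussian pair. This is the guarantee given by the constraint $z^\top\Sigma^{-1}z\le\gamma$ of Xiao et al.

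In round $t$, a processing function $\mathcal F_t(\cdot,y_{<t})\in\mathbb R^d$ may depend on the earlier noisy outputs. Let $Z_t\in\mathbb R^{d\times m}$ have columns

$$z_i^{(t)}=\mathcal F_t(\mathsf R_i,y_{<t})-\mathcal F_t(\mathsf U,y_{<t}).$$

Subtracting $\mathcal F_t(\mathsf U,y_{<t})$ from each output is an invertible transformation of transcripts. We may therefore write every run as

$$y_t=Z_th+e_t. \tag{1}$$

The target run has $h=0$, and the $i$-th reference run has $h=\mathbf 1_i$, the $i$-th basis vector. An *optimizer* is any rule that selects $Z_t$ from $y_{<t}$ and an independent seed. It is a *unit optimizer* if all columns always have norm at most one. Let $\mathbb P_h$ be the joint law of its seed and $y_1,\dots,y_T$.

**Definition 1.1** (DSI Noise Generator). A generator is a sequence of measurable maps $e_t=e_t(\omega,Z_1,\dots,Z_t)$, where $\omega$ is its own random seed. It is *$\gamma_{[1:m]}$-DSI* for a class of optimizers if $\mathbb P_0\approx_{\gamma_i}\mathbb P_{\mathbf 1_i}$ for every $i$ and every optimizer in the class. It is *proportional* if, moreover, $\mathbb P_0\approx_{v^2\gamma_i}\mathbb P_{v\mathbf 1_i}$ for all real $v$. When all budgets equal $\gamma$, we write $\gamma$-DSI.

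The training mechanism of Xiao et al. is a proportional generator in which $e_t$ depends only on $Z_t$ and fresh randomness. As in their framework, all runs use the same generator, which sees the differences but is not told which run it serves. Noise is measured in the target run.

### 1.2. From a Factor of $T$ to a Factor of Two

For $d\ge m$, define

$$\mathsf{Cost}(T,m,\gamma)=\frac{\gamma}{m}\ \inf_{\text{generators}}\ \sup_{\text{unit optimizers}}\ \max_{t\le T}\ \mathbb E\|e_t\|^2,$$

where the infimum is over generators that are $\gamma$-DSI for unit optimizers. Set $r_0=0$ and $r_{T+1}=1+r_T^2/4$. This sequence increases, and $r_T=2-(4+o(1))/T$.

**Theorem 1.2** (Optimal Adaptive Composition). *For every $T$ there is a constant $C_T$ such that, for every $\gamma>0$,*

$$\big(\sqrt{r_T}-C_T\sqrt\gamma\big)_+^2\le\liminf_{m\to\infty}\mathsf{Cost}(T,m,\gamma)\le\limsup_{m\to\infty}\mathsf{Cost}(T,m,\gamma)\le r_T .$$

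*If the infimum is restricted to proportional generators, the limit equals $r_T$ for every $\gamma>0$.*

Correlation across rounds is essential. If $Z_t=I$ throughout, the Hammersley–Chapman–Robbins inequality forces each coordinate of $T^{-1}\sum_te_t$ to have variance at least $1/(e^\gamma-1)$. Uncorrelated noises must then cost at least $Tm/(e^\gamma-1)$ per round on average.

### 1.3. Contribution and Paper Organization

1. **Optimal Mechanism**: Section 3 attains $r_T$ in all rounds simultaneously, with no prior bound on the differences.
2. **Matching Lower Bound**: Section 4 constructs a single optimizer that forces the factor $r_T$ on every generator.
3. **Exact Price of Adaptive Queries**: Corollary 4.2 transfers the result to arbitrary Gaussian differentially private mechanisms. The closest earlier result, by Nikolov and Tang (2026), bounds the cost of adaptive linear queries by polylogarithmic factors. Appendix A compares the two.
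4. **Training of Any Length**: Section 5 attains the sharp factor $2$ for total noise, without asymptotics.

Proofs appear in Appendices B–D.

## 2. Preliminaries

**Composition**: We use the following result, proved independently by Smith and Thakurta (2022, Theorem 1) and Koskela et al. (2022).

**Lemma 2.1** (Fully Adaptive Composition). *Two experiments produce finite sequences of messages. Suppose that, given any common history, the two laws of the $k$-th message are $\approx_{c_k}$, where $c_k$ is determined by that history. If $\sum_kc_k\le\gamma$ along every history, then the two joint laws are $\approx_\gamma$.*

We call $c_k$ the *charge* of the message. For a message with standard Gaussian noise, the charge is the squared distance between its two means.

**Gaussian Estimates**: If $X$ is Gaussian with any mean and covariance $\preceq I/b$, Gaussian concentration gives

$$\Pr\big[\|X\|>(\mathbb E\|X\|^2)^{1/2}+a\big]\le e^{-ba^2/2}. \tag{2}$$

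If its covariance is $\preceq I$ and $K>0$, then

$$\mathbb E\exp\big(\|X\|^2/(K+2)\big)\le\exp\big(\mathbb E\|X\|^2/K\big). \tag{3}$$

Indeed, with $\lambda=1/(K+2)$, a principal coordinate of mean $\mu$ and variance $c\le1$ contributes $\frac{\lambda\mu^2}{1-2\lambda c}-\frac12\log(1-2\lambda c)\le(\mu^2+c)/K$ to the logarithm of the left side.

**Additional Notations**: Scalar functions act on symmetric matrices through their eigenvalues. The $\xi_t$ are independent standard Gaussian vectors in $\mathbb R^m$.

## 3. The Self-Correcting Gaussian Mechanism

**Theorem 3.1** (Noise in Every Round). *There are absolute constants $\delta_0,C>0$ such that the following holds. Let $m\ge2$ and $\delta=(T\log^2m/m)^{1/4}\le\delta_0$. For any $d$ and any positive budgets, Algorithm 1 is a proportional $\gamma_{[1:m]}$-DSI generator for all optimizers. Put $L_t=\max_i\|z_i^{(t)}\|/\sqrt{\gamma_i}$. For every optimizer, with probability at least $1-m^{-10}$,*

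$$\|e_t\|^2\le(r_T+C\delta)\,m\,L_t^2\qquad\text{for all }t\le T .$$

*Also $\mathbb E[\|e_t\|^2/L_t^2]\le(r_T+C\delta)m$ for every $t$, with $0/0=0$.*

This gives the upper bound in Theorem 1.2.

### 3.1. Algorithm for Optimal Noise

The mechanism stores a coefficient vector $x\in\mathbb R^m$ and reuses it. When the new differences are aligned with $x$, it replaces part of $x$ by fresh noise. A replacement consumes budget, but it also shrinks $x$, which limits what the optimizer can do later.

Let $\bar Z_t=Z_t\operatorname{diag}(\gamma_i^{-1/2})/L_t$, with $\bar Z_t=0$ if $L_t=0$. Its columns have norm at most one. Put $Q_t=\bar Z_t^\top\bar Z_t$ and $\theta_t=r_{T-t+1}-1$. Then

$$\theta_T=0,\qquad\theta_{t-1}=(1+\theta_t)^2/4,\qquad\theta_1=r_T-1<1 .$$

For $t\ge2$ and $s>0$, define

$$\rho_t(s)=\min\Big\{1,\sqrt{\tfrac{\theta_{t-1}}{\theta_t+2s}}\Big\},\qquad\varphi_t(s)=\frac{1-\rho_t(s)}{\sqrt s},$$

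with $\rho_t(0)=1$ and $\varphi_t(0)=0$. The *refresh of $x$ with budget $b>0$* is

$$X=\rho_t(bQ_t)\,x+\varphi_t(bQ_t)\,\xi_t. \tag{4}$$

Its noise level $\ell_t(b;x)\ge0$ is given by

$$\ell_t(b;x)^2=\mathbb E\|\bar Z_tX\|^2=\|\bar Z_t\rho_t(bQ_t)x\|^2+b^{-1}\operatorname{Tr}\big[(I-\rho_t(bQ_t))^2\big].$$

---

**Algorithm 1** Self-Correcting DSI Noise

**Parameters:** $\beta=\delta/T$; the grid $\mathcal B=\{\beta(1+\delta)^k:k=0,1,\dots\}\cap[0,16]$; $\tau^2=|\mathcal B|/\beta$; $\Gamma=r_T+52\delta$.

In round 1, set $x_1=(I+\beta Q_1)^{-1/2}\xi_1$. In each round $t\ge2$:

1. **Test.** For each $b\in\mathcal B$, add independent $\mathcal N(0,\tau^2)$ noise to $\ell_t(b;x_{t-1})$. Let $b_t$ be the least $b$ whose noisy value is at most $\sqrt m$, or $\max\mathcal B$ if there is none.
2. **Refresh.** If $\sum_{s=2}^tb_s\le\theta_1+50\delta$, let $x_t$ be the refresh of $x_{t-1}$ with budget $b_t$.
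3. **Fall back.** Otherwise, set $x_t=\xi_t/\sqrt\beta$.

**Output** in round $t$: $e_t=\sqrt\Gamma\,L_t\bar Z_tx_t$.

---

### 3.2. Properties of a Refresh

**Lemma 3.2** (Refresh). *For every $x$ and $b>0$, the vector $X$ in (4) satisfies:*

*(a)* $\theta_t\,\mathbb E\|X\|^2+2b\,\ell_t(b;x)^2\le\theta_{t-1}\|x\|^2+bm$.

*(b) $b\,\ell_t(b;x)^2$ is nondecreasing in $b$.*

*(c) $|\ell_t(b;x+v\mathbf 1_i)-\ell_t(b;x)|\le|v|$ for all $i$ and $v$.*

*(d) $\operatorname{Cov}(X)\preceq I$ and $\operatorname{Cov}(\bar Z_tX)\preceq I/b$.*

Part (a) explains the constant. If $b$ is just large enough to make $\ell_t^2=m$, it reads

$$bm\le\theta_{t-1}\|x\|^2-\theta_t\,\mathbb E\|X\|^2 .$$

These inequalities telescope. The first round spends about $1$, and all later refreshes together spend at most about $\theta_1=r_T-1$.

## 4. A Matching Lower Bound

The hard optimizer presents projections onto a decreasing sequence of subspaces. Each subspace is random, subject to containing the noise just observed. Old noise is therefore concentrated in ever fewer dimensions.

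**Theorem 4.1** (Nested Subspaces). *Fix $T$, $\gamma>0$, $\sigma>0$ and $1=\alpha_1>\dots>\alpha_T>\alpha_{T+1}=0$. Put $w_t=\alpha_t-\alpha_{t+1}^2/\alpha_t$. For all large $m$ and $d\ge m$, there is a unit optimizer against which every generator that is $\gamma$-DSI for unit optimizers satisfies*

$$\sum_{t=1}^T\frac{w_t}{(\nu_t+\sigma+\alpha_t^{-1/2})^2}\le\gamma+o(1),\qquad\nu_t=\Big(\frac{\mathbb E\|e_t\|^2}{m}\Big)^{1/2}. \tag{5}$$

*The $o(1)$ tends to zero as $m\to\infty$, uniformly over generators. For proportional generators, the same statement holds without the terms $\alpha_t^{-1/2}$.*

To deduce the lower bounds in Theorem 1.2, choose $\alpha_{t+1}=\alpha_tr_{T-t}/2$. Then

$$w_t+\alpha_{t+1}r_{T-t}=\alpha_t\big(1+r_{T-t}^2/4\big)=\alpha_tr_{T-t+1},$$

so $\sum_tw_t=r_T$. For general generators, take $\sigma=1$ and $C_T=1+\alpha_T^{-1/2}$. For proportional generators, let $\sigma\to0$ after $m\to\infty$.

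**Private Linear Queries**: Let $h\in\mathbb Z_{\ge0}^m$ be a private histogram of arbitrary size, with neighbors differing by one record. An analyst submits $T$ matrices $Z_t\in\mathbb R^{d\times m}$, $d\ge m$, with columns of norm at most one, and receives estimates of $Z_th$. A mechanism is $\sqrt\gamma$-Gaussian differentially private (GDP) if its transcripts on neighbors are $\approx_\gamma$ for every analyst. Its error is the largest mean squared error over rounds, histograms and analysts.

**Corollary 4.2** (Price of Adaptivity). *As $m\to\infty$ and then $\gamma\to0$, the least error of a $\sqrt\gamma$-GDP mechanism is $(r_T+o(1))m/\gamma$ against adaptive analysts. Against non-adaptive analysts it is $(1+o(1))m/\gamma$.*

The mechanisms here are arbitrary and need not add data-independent noise.

## 5. Deep Learning over Any Number of Rounds

For total noise, the tests of Algorithm 1 are unnecessary. For $A\succ0$, let $\mathrm{OPT}(A)$ be the minimum of $\operatorname{Tr}\Sigma$ subject to $z_i^\top\Sigma^{-1}z_i\le\gamma_i$, for differences $z_1,\dots,z_m\in\mathbb R^m$ with Gram matrix $A$. This is the single-release optimum of Xiao et al.

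**Theorem 5.1** (Total Noise). *Let $m,T,d$ and the positive budgets be arbitrary. For each class of optimizers below, there is a proportional $\gamma_{[1:m]}$-DSI generator with the stated bound.*

*(a) If $\sum_t\|z_i^{(t)}\|^2\le B_i$ always holds, for known $B_i>0$, then $\mathbb E\sum_t\|e_t\|^2\le2\sum_iB_i/\gamma_i$.*

*(b) If $\sum_tZ_t^\top Z_t\preceq A$ always holds, for a known $A\succ0$, then $\mathbb E\sum_t\|e_t\|^2\le2\,\mathrm{OPT}(A)$.*

*The constant in (a) cannot be reduced, even for non-proportional generators and $d=1$.*

Either hypothesis can be enforced by stopping training before its first violation. The generator for (a) is short.

---

**Algorithm 2** DSI Training with Persistent Noise

Set $Y=\operatorname{diag}(\gamma_i/2)$ and draw $x_0\sim\mathcal N(0,Y^{-1})$. In round $t$:

1. Form $(H_t)_{ij}=\langle z_i^{(t)},z_j^{(t)}\rangle\big/(B_i/\gamma_i+B_j/\gamma_j)$.
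2. Solve $(Y+H_t)x_t=Yx_{t-1}+H_t^{1/2}\xi_t$.
3. Add $e_t=Z_tx_t$ to the optimizer's update.

---

Only the coordinates of references with a nonzero current difference change.

Consider $E$ epochs with batch size $k$ and leave-one-out references. Suppose that each sample's difference has norm at most $L/k$ when it is in the batch, and is zero otherwise. The worst-case per-round cost in Appendix E.2 of Xiao et al. is $EL^2/(k\gamma)$. Algorithm 2 has average cost at most $2L^2/(k\gamma)$ for any number of epochs.

Correlated noise does not average out as independent noise does, so this comparison alone does not imply better test accuracy. It does control the trajectory when each target update is a $c$-Lipschitz function of the previous iterate, with $c<1$. Young's convolution inequality then bounds the total squared distance from the noiseless trajectory by $(1-c)^{-2}\sum_t\|e_t\|^2$.

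## 6. Conclusion

Once noise may persist across rounds, the minimax cost of adaptive DSI composition falls from $T$ to $r_T<2$. This is a worst-case statement, and fresh optimized noise can be better when the differences have low rank. The every-round bound is asymptotic, with a slowly decaying error term. We have not determined the every-round cost when $T$ is comparable to $m$ or larger, nor the optimum over non-proportional generators at large budgets. We report no experiments.

## Impact Statement

These results reduce the noise needed for a given DSI certificate and leave its meaning unchanged. In particular, the reference runs still use noise computed from the target's differences.

## A. Related Works

### A.1. Adaptive Linear Queries

Bun, Steinke and Ullman (2017) separated adaptive from non-adaptive analysts for nonlinear search queries and asked about linear queries. Bun, Gaboardi and Wagaman (2026) obtained a related separation under continual observation.

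Nikolov, Tang and Ullman (2026) match the best offline factorization mechanism up to polylogarithmic factors for non-adaptive online linear queries. Nikolov and Tang (2026) note that adaptive queries can correlate with reused noise, and they extend the polylogarithmic guarantee to adaptive analysts. Their upper bound applies to each workload separately and is more general than ours in that respect. Their lower bound uses non-adaptive queries, so it measures the cost of being online. For the class of all vector queries with bounded columns, Corollary 4.2 shows that adaptivity itself has a strictly positive cost, and it identifies that cost exactly.

### A.2. Borrowed Techniques

Testing a stored estimate and paying only for corrections is the design of private multiplicative weights (Hardt and Rothblum, 2010). Gupta et al. (2012) used a Euclidean potential for it, and Ghazi et al. (2024) treated vector queries. The new ingredient in Algorithm 1 is the refresh (4), whose gain and time-dependent potential lose no constant.

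The proof of Theorem 5.1 follows the energy arguments for least-mean-squares filters (Hassibi et al., 1996). The lower bound combines the Blaschke–Petkantschin formula with the vector field behind the James–Stein estimator (Stein, 1981). The reduction in Corollary 4.2 is that of Bhaskara et al. (2012), also used by Edmonds et al. (2020) and Nikolov and Tang (2026). The numbers $r_T/2$ are the values of the Cayley–Moser stopping problem (Moser, 1956), although we do not use this fact.

## B. Deferred Proofs for the Self-Correcting Mechanism

### B.1. Proof of Lemma 3.2

Work in an eigenbasis of $bQ_t$. A coordinate $x_k$ with eigenvalue $s$ contributes

$$(\theta_t+2s)\big(\rho_t(s)^2x_k^2+\varphi_t(s)^2\big)$$

to the left side of (a). By definition, $(\theta_t+2s)\rho_t(s)^2\le\theta_{t-1}$. The AM–GM inequality gives

$$\sqrt{\theta_t+2s}\le\tfrac12(1+\theta_t+2s)=\sqrt{\theta_{t-1}}+s,$$

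and hence, for $s>0$,

$$(\theta_t+2s)\varphi_t(s)^2=\frac1s\Big(\sqrt{\theta_t+2s}-\sqrt{\theta_{t-1}}\Big)_+^2\le s. \tag{6}$$

The eigenvalues sum to $b\operatorname{Tr}Q_t\le bm$, which proves (a).

The same coordinate contributes $s\rho_t(s)^2x_k^2+(1-\rho_t(s))^2$ to $b\ell_t^2$. Both terms are nondecreasing in $s$, which proves (b).

By the triangle inequality, the change in (c) is at most $|v|\,\|\bar Z_t\rho_t(bQ_t)\mathbf 1_i\|$. This is at most $|v|$, because $\rho_t(bQ_t)Q_t\rho_t(bQ_t)\preceq Q_t$ and $(Q_t)_{ii}\le1$.

Finally, (6) gives $\varphi_t^2\le1/2$. The nonzero eigenvalues of $\operatorname{Cov}(\bar Z_tX)$ have the form $(1-\rho_t(s))^2/b$. This proves (d). ∎

### B.2. Proof of Theorem 3.1: Indistinguishability

Compare the runs $h=0$ and $h=v\mathbf 1_i$. Put $\bar h=\sqrt{\gamma_i/\Gamma}\,h$ and $\hat h_t=\bar h+x_t$, so that $y_t=\sqrt\Gamma L_t\bar Z_t\hat h_t$. We exhibit Gaussian messages from which all the $\hat h_t$ and $b_t$ can be computed without knowing the run. Charges are listed in units of $v^2\gamma_i/\Gamma$.

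- **First round.** The message $(I+\beta Q_1)^{1/2}\bar h+\xi_1$ determines $\hat h_1$. Its charge is at most $1+\beta$.
- **Tests.** The noisy values of $\ell_t(b;\hat h_{t-1}-\bar h)$ determine $b_t$. By Lemma 3.2(c), their joint charge is at most $|\mathcal B|/\tau^2=\beta$.
- **Refresh.** Since $\varphi_t(s)\sqrt s=1-\rho_t(s)$,
$$\hat h_t=\rho_t(bQ_t)\hat h_{t-1}+\varphi_t(bQ_t)\big[(bQ_t)^{1/2}\bar h+\xi_t\big],\qquad b=b_t .$$
The bracketed message has charge at most $b_t$.
- **Fallback.** The message $\sqrt\beta\,\bar h+\xi_t$ determines $\hat h_t$ and has charge $\beta$.

Along every history, the total is at most $1+(\theta_1+50\delta)+2T\beta=\Gamma$. Lemma 2.1 and post-processing give $\mathbb P_0\approx_{v^2\gamma_i}\mathbb P_{v\mathbf 1_i}$.

### B.3. Proof of Theorem 3.1: Size of the Noise

Taking $\delta_0$ small forces $m$ to be large. The parameter choices then give

$$T\le1/\beta\le m,\qquad|\mathcal B|\le\frac{3\log m}{\delta},\qquad T|\mathcal B|\le m,\qquad\tau^2\le\frac{3\delta^2m}{\log m}.$$

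We first analyze the process that always refreshes and never falls back.

**Tests.** Let $\mathcal E_t$ be the event that all test errors through round $t$ have magnitude at most $9\delta\sqrt m$. A union bound gives $\Pr[\mathcal E_T^c]\le2m^{-12}$.

Put $\kappa=1-38\delta$. On $\mathcal E_t$, if $b_t>\beta$, then the preceding grid point was rejected. Lemma 3.2(b) gives

$$2\ell_t(b_t;x_{t-1})^2\ge\frac{2(1-9\delta)^2}{1+\delta}\,m\ge(1+\kappa)m. \tag{7}$$

**Potential.** Define

$$\Phi_t=\theta_t\|x_t\|^2+\kappa m\sum_{s=2}^tb_s+2\beta m(T-t).$$

Let $\mathcal G_t$ contain everything determined before $\xi_t$ is drawn, including the tests of round $t$. For $t\ge2$, Lemma 3.2(a) gives

$$\mathbb E[\Phi_t\mid\mathcal G_t]-\Phi_{t-1}\le b_t\big((1+\kappa)m-2\ell_t(b_t;x_{t-1})^2\big)-2\beta m .$$

On $\mathcal E_t$, the right side is nonpositive. This follows from (7) if $b_t>\beta$, and from $1+\kappa\le2$ if $b_t=\beta$.

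Set $K=T/\delta$ and $M_t=\mathbb I[\mathcal E_t]\exp(\Phi_t/(K+2t))$. Given $\mathcal G_t$, the variable $\Phi_t$ is a nonnegative constant plus the squared norm of a Gaussian with covariance $\preceq I$. By (3),

$$\mathbb E[M_t\mid\mathcal G_t]\le\mathbb I[\mathcal E_t]\exp\Big(\frac{\mathbb E[\Phi_t\mid\mathcal G_t]}{K+2t-2}\Big)\le M_{t-1}.$$

Likewise, $\mathbb EM_1\le\exp((\theta_1+2\delta)m/K)$. The maximal inequality for nonnegative supermartingales now shows that, outside $\mathcal E_T^c$ and an event of probability $e^{-\delta m/K}=e^{-\log^2m/\delta^2}$,

$$\Phi_t\le(1+2\delta)(\theta_1+3\delta)m\le2m\qquad\text{for all }t. \tag{8}$$

**Consequences.** Assume $\mathcal E_T$ and (8). Then

$$\sum_{s\ge2}b_s\le(1+2\delta)(\theta_1+3\delta)/\kappa\le\theta_1+50\delta .$$

Thus Algorithm 1 never falls back, and it agrees with the analyzed process.

For $t\ge2$ we have $\theta_{t-1}\ge1/4$, so $\|x_{t-1}\|^2\le8m$. Since $\max\mathcal B\ge8$, Lemma 3.2(a) gives $\ell_t(\max\mathcal B;x_{t-1})^2\le m$. Whether or not a test accepts, therefore,

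$$\ell_t(b_t;x_{t-1})\le(1+9\delta)\sqrt m .$$

In round 1, the conditional second moment of $\|\bar Z_1x_1\|$ is at most $m$. In every round, $\bar Z_tx_t$ has conditional covariance $\preceq I/\beta$. Apply (2) conditionally, with $a=\delta\sqrt m$. Outside a further event of probability $Te^{-\log^2m/(2\delta)}$,

$$\|\bar Z_tx_t\|\le(1+10\delta)\sqrt m\qquad\text{for all }t .$$

The three failure probabilities sum to at most $m^{-10}$. Multiplying by $\sqrt\Gamma L_t$ proves the first claim.

For the expectation, Algorithm 1 always satisfies $\|x_t\|\le\beta^{-1/2}\sum_{s\le T}\|\xi_s\|$ and $\|\bar Z_t\|_{\rm op}\le\sqrt m$. Hence $(\mathbb E\|\bar Z_tx_t\|^4)^{1/2}\le2m^5$. By Cauchy–Schwarz, the failure event contributes at most $2\le\delta m$ to $\mathbb E\|\bar Z_tx_t\|^2$. ∎

## C. Deferred Proofs for the Lower Bound

### C.1. The Optimizer

Identify $\mathbb R^m$ with a subspace of $\mathbb R^d$. Put $n_t=\lceil\alpha_tm\rceil$ and $c_t=\sqrt{m/n_t}\le\alpha_t^{-1/2}$. For large $m$, we have $n_1>\dots>n_T\ge3$.

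The optimizer draws $u\in[-1,1]^m$ with independent coordinates of density $1-|v|$. Against proportional generators, it takes $u=0$ instead. It starts with $V_1=\mathbb R^m$ and proceeds as follows in round $t$.

1. Let $P_t$ be the orthogonal projection onto $V_t$, and put $W_t=c_tP_t$, viewed as a matrix with $m$ columns. Obtain $Z_t$ by shortening to norm one every column of $W_t$ that is longer.
2. On receiving $y_t$, compute $a_t=P_t(y_t+\sigma\xi_t)+Z_tu\in V_t$.
3. If $t<T$, draw $V_{t+1}$ uniformly among the $n_{t+1}$-dimensional subspaces of $V_t$ that contain $a_t$. Call this kernel $\pi(dV_{t+1}\mid V_t,a_t)$.

In this appendix the $\xi_t$ belong to the optimizer's seed. Expectations refer to the target run, in which $y_t=e_t$. Minkowski's inequality gives

$$\mathbb E\|a_t\|^2\le m(\nu_t+\sigma+\alpha_t^{-1/2})^2, \tag{9}$$

and the last term is absent when $u=0$.

**Lemma C.1** (Shortening Is Negligible). *Uniformly over generators, $\mathbb E\|W_t-Z_t\|_F^2=O(\sqrt m)$.*

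*Proof.* Let $\hat a=a_t/\|a_t\|$. Given $V_t$ and $a_t$, we can write

$$(P_{t+1})_{ii}=\hat a_i^2+\big((P_t)_{ii}-\hat a_i^2\big)\Theta_i,\qquad\Theta_i\sim\mathrm{Beta}\Big(\frac{n_{t+1}-1}2,\frac{n_t-n_{t+1}}2\Big).$$

Here $\mathbb E|\Theta_i-n_{t+1}/n_t|=O(m^{-1/2})$. Since $\sum_i\hat a_i^2=1$ and $\sum_i(P_t)_{ii}=n_t$,

$$\mathbb E\sum_i\big|c_{t+1}^2(P_{t+1})_{ii}-c_t^2(P_t)_{ii}\big|=O(\sqrt m).$$

As $c_1^2(P_1)_{ii}=1$, induction gives $\mathbb E\sum_i|c_t^2(P_t)_{ii}-1|=O(\sqrt m)$. The squared norm of column $i$ of $W_t$ is $c_t^2(P_t)_{ii}$, and $(\sqrt s-1)_+^2\le|s-1|$. ∎

### C.2. The Score of the Record

Call $\mathcal A_t=(V_1,a_1,\dots,V_t,a_t)$ the *record*. Fixed subspaces $V_1,\dots,V_t$ determine $Z_1,\dots,Z_t$. For such subspaces, define on $V_1\times\dots\times V_t$ the smooth positive function

$$p_t(a_1,\dots,a_t)=\mathbb E_{\omega,u}\prod_{s\le t}\phi_s\big(a_s-P_se_s(\omega,Z_1,\dots,Z_s)-Z_su\big), \tag{10}$$

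where $\phi_s$ is the density of $\mathcal N(0,\sigma^2I)$ on $V_s$. The kernels $\pi$ depend only on the record. Conditioning on $(\omega,u)$ therefore shows that $\mathcal A_t$ has density $p_t$ with respect to

$$\lambda_t=d_{V_1}a_1\;\pi(dV_2\mid V_1,a_1)\;d_{V_2}a_2\cdots d_{V_t}a_t,$$

where $d_V$ is Lebesgue measure on $V$.

Differentiating (10) and applying Bayes' rule gives $-\nabla_{a_s}\log p_t=\sigma^{-1}\mathbb E[P_s\xi_s\mid\mathcal A_t]$. Define

$$S_t=-\sum_{s\le t}c_s\nabla_{a_s}\log p_t=\sigma^{-1}\,\mathbb E\Big[\sum_{s\le T}W_s\xi_s\;\Big|\;\mathcal A_t\Big].$$

The second equality holds because the terms with $s>t$ have conditional mean zero. Thus $(S_t)$ is a square-integrable martingale.

**Lemma C.2** (DSI Bounds the Score). $\mathbb E\|S_T\|^2\le(\gamma+o(1))m$.

*Proof.* Put $S'=\sigma^{-1}\mathbb E[\sum_sZ_s^\top\xi_s\mid\mathcal A_T]$. By Jensen's inequality, orthogonality of martingale increments and Lemma C.1,

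$$\mathbb E\|S_T-S'\|^2\le\sigma^{-2}\sum_s\mathbb E\|W_s-Z_s\|_F^2=o(m).$$

It remains to prove $\mathbb E(S_i')^2\le\gamma$ for each $i$.

Let $q_v$ be (10) for $t=T$, with $u_i$ fixed at $v$. Changing $v$ translates each $a_s$ along $z_i^{(s)}\in V_s$, so

$$\partial_vq_v=-\sum_s\langle z_i^{(s)},\nabla_{a_s}q_v\rangle .$$

Averaging over $u_i$ and integrating by parts in $v$ gives

$$p_TS_i'=\int_{-1}^1(1-|v|)\,\partial_vq_v\,dv=\int_0^1(q_v-q_{v-1})\,dv,\qquad p_T=\int_0^1\big((1-v)q_v+vq_{v-1}\big)dv .$$

By Cauchy–Schwarz,

$$\mathbb E(S_i')^2\le\int_0^1\!\int\frac{(q_v-q_{v-1})^2}{(1-v)q_v+vq_{v-1}}\,d\lambda_T\,dv. \tag{11}$$

Consider the unit optimizer obtained by fixing $u_i=v-1$. Its record has density $q_{v-1}$ in the target run and density $q_v$ in the $i$-th reference run. These two laws are therefore $\approx_\gamma$.

The inner integral in (11) is an $f$-divergence, with the convex function $f(x)=(x-1)^2/((1-v)x+v)$. It is thus at most its value for the densities $g_0,g_1$ of $\mathcal N(0,1)$ and $\mathcal N(\sqrt\gamma,1)$. Integrating over $v$ first,

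$$\mathbb E(S_i')^2\le\int\!\!\int_0^1\frac{(g_1-g_0)^2}{(1-v)g_1+vg_0}\,dv\,dx=\int(g_1-g_0)\log\frac{g_1}{g_0}\,dx=\gamma .$$

In the proportional case, $u=0$, so $p_T=q_0$ and $S_i'=\partial_vq_v|_{v=0}/q_0$. Now $q_v$ is the density of the record in the run $h=v\mathbf 1_i$. Hence $\int(q_v-q_0)^2/q_0\,d\lambda_T\le e^{v^2\gamma}-1$. Divide by $v^2$, let $v\to0$, and apply Fatou's lemma. ∎

### C.3. A Stein Identity on Nested Subspaces

Put

$$\Delta_s=n_s-n_{s+1},\qquad J_s=\frac{c_sa_s}{\|a_s\|^2},\qquad G_t=S_t-\sum_{s<t}\Delta_sJ_s .$$

Before $\xi_s$ is drawn, the conditional law of $a_s$ is a translate of $\mathcal N(0,\sigma^2I)$ on $V_s$. Hence $\mathbb E\|J_s\|^2\le c_s^2/(\sigma^2(n_s-2))$. In particular, $J_t$ and $G_t$ are square-integrable.

**Lemma C.3.** $\mathbb E\langle G_t,J_t\rangle=(n_t-2)\,\mathbb E\|J_t\|^2$.

*Proof.* For fixed $V_s$, the Blaschke–Petkantschin formula reads

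$$d_{V_s}a_s\;\pi(dV_{s+1}\mid V_s,a_s)=\text{const}\cdot\mathrm{Unif}(dV_{s+1}\mid V_s)\,\|a_s\|^{\Delta_s}\,d_{V_{s+1}}a_s .$$

To verify it, note that both sides are invariant under the orthogonal group of $V_s$. This group is transitive on the pairs $a_s\in V_{s+1}$ with a given $\|a_s\|$. Both sides also give $\|a_s\|$ a measure proportional to $r^{n_s-1}dr$.

Apply the formula for every $s<t$. An expectation over $\mathcal A_t$ becomes an average, over uniformly random nested subspaces, of a Lebesgue integral over

$$(a_1,\dots,a_{t-1},a_t)\in V_2\times\dots\times V_t\times V_t,\qquad\text{with weight}\quad\varrho=\text{const}\cdot p_t\prod_{s<t}\|a_s\|^{\Delta_s}.$$

For $t=1$, the domain is simply $V_1$.

Fix the subspaces and a unit vector $v\in V_t$. The direction $(c_1v,\dots,c_tv)$ lies in this product space. Let $D_v$ denote differentiation in that direction. Then

$$D_v\log\varrho=-\langle S_t,v\rangle+\sum_{s<t}\Delta_s\langle J_s,v\rangle=-\langle G_t,v\rangle,$$

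$$D_v\langle J_t,v\rangle=\|J_t\|^2-2\langle J_t,v\rangle^2 .$$

The function $\varrho\langle J_t,v\rangle$ is smooth outside the sets $\{a_s=0\}$. These have codimension at least three, so almost every line in our direction avoids them. The function and its derivative are integrable for almost every choice of subspaces, because $J_t$ and $G_t$ are square-integrable. Hence the derivative integrates to zero:

$$\int\langle G_t,v\rangle\langle J_t,v\rangle\,\varrho=\int\big(\|J_t\|^2-2\langle J_t,v\rangle^2\big)\,\varrho .$$

Sum over an orthonormal basis of $V_t$, using $J_t\in V_t$, and average over the subspaces. ∎

### C.4. Proof of Theorem 4.1

Set $n_{T+1}=2$ and $S_{T+1}=S_T$. For $t\le T$,

$$G_{t+1}=(G_t-\Delta_tJ_t)+(S_{t+1}-S_t).$$

The first summand is $\mathcal A_t$-measurable, so the two summands are orthogonal in $L^2$. Lemma C.3 gives

$$\mathbb E\|G_{t+1}\|^2=\mathbb E\|G_t\|^2-\big[(n_t-2)^2-(n_{t+1}-2)^2\big]\mathbb E\|J_t\|^2+\mathbb E\|S_{t+1}-S_t\|^2 .$$

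Sum over $t$, use $G_1=S_1$, and discard $\mathbb E\|G_{T+1}\|^2\ge0$. Together with Lemma C.2, this yields

$$\sum_{t=1}^T\big[(n_t-2)^2-(n_{t+1}-2)^2\big]\mathbb E\|J_t\|^2\le\mathbb E\|S_T\|^2\le(\gamma+o(1))m .$$

Jensen's inequality gives $\mathbb E\|J_t\|^2\ge c_t^2/\mathbb E\|a_t\|^2$. Also

$$c_t^2\big[(n_t-2)^2-(n_{t+1}-2)^2\big]=(1+o(1))\,w_tm^2 .$$

Substituting (9) proves (5). ∎

### C.5. Proof of Corollary 4.2

A $\gamma$-DSI generator defines the mechanism $y_t=Z_th+e_t$. To compare $h$ with $h+\mathbf 1_i$, absorb the known term $Z_th$ into the optimizer. The mechanism is therefore $\sqrt\gamma$-GDP, and Theorem 3.1 gives the upper bound.

Conversely, let $\mathcal M$ be $\sqrt\gamma$-GDP with error $\eta^2$. Draw $k\in\mathbb Z^m$ by rounding down independent $\mathcal N(R,s^2)$ variables, and let $k^+$ be its coordinatewise positive part. Define a generator by running $\mathcal M$ on $k^+$ and setting

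$$e_t=\mathcal M_t(k^+)-Z_tk .$$

In the run $h\in\{0,\mathbf 1_i\}$, put $k'=k-h$. Then $y_t=\mathcal M_t((k'+h)^+)-Z_tk'$.

Revealing $k'$ has charge $s^{-2}$. Given $k'$, the two runs interact with $\mathcal M$ on equal or neighboring histograms, which has charge $\gamma$. By Lemma 2.1, the generator is $(\gamma+s^{-2})$-DSI.

Conditioning on $k$ and using the error bound of $\mathcal M$ gives

$$(\mathbb E\|e_t\|^2)^{1/2}\le\eta+\big(m\,\mathbb E\|k^+-k\|^2\big)^{1/2}.$$

The last term vanishes as $R\to\infty$. Hence $\eta^2\ge\mathsf{Cost}(T,m,\gamma')\,m/\gamma'$ for every $\gamma'>\gamma$, and Theorem 1.2 gives the lower bound.

For non-adaptive analysts, the reused noise $Z_tg/\sqrt\gamma$ has error at most $m/\gamma$. The case $T=1$ gives the matching lower bound. ∎

## D. Proof of Theorem 5.1

**A General Construction.** Let $Y\succ0$, and let $D\succ0$ be diagonal. The matrix $YD$ has positive eigenvalues, so the equation $YDH+HDY=Q$ has the unique solution

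$$\mathcal H(Q)=\int_0^\infty e^{-sYD}\,Q\,e^{-sDY}\,ds .$$

The map $\mathcal H$ is linear and preserves positive semidefiniteness. Put $H_t=\mathcal H(Z_t^\top Z_t)$, and define

$$x_0=Y^{-1/2}\xi_0,\qquad(Y+H_t)x_t=Yx_{t-1}+H_t^{1/2}\xi_t,\qquad e_t=Z_tx_t .$$

Suppose that, along every history,

$$Y_{ii}+\sum_t(H_t)_{ii}\le\gamma_i\qquad\text{for all }i. \tag{12}$$

**Indistinguishability.** In run $h$, put $\hat h_t=h+x_t$. Then $y_t=Z_t\hat h_t$, and

$$(Y+H_t)\hat h_t=Y\hat h_{t-1}+H_t^{1/2}\big(H_t^{1/2}h+\xi_t\big).$$

The transcript is thus computed from the messages $Y^{1/2}h+\xi_0$ and $H_t^{1/2}h+\xi_t$. For $h=0$ against $h=v\mathbf 1_i$, their total charge is at most $v^2\gamma_i$, by (12). Lemma 2.1 shows that the generator is proportional and $\gamma_{[1:m]}$-DSI.

**Noise.** Put $\Psi_t=\|D^{1/2}Yx_t\|^2$. The equation defining $H_t$ gives

$$\|D^{1/2}(Y+H_t)x_t\|^2=\Psi_t+\|Z_tx_t\|^2+\|D^{1/2}H_tx_t\|^2 .$$

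Before $\xi_t$ is drawn, the conditional mean of the left side is $\Psi_{t-1}+\operatorname{Tr}(DH_t)$. Also $\mathbb E\Psi_0=\operatorname{Tr}(DY)$. Telescoping and applying (12),

$$\mathbb E\sum_t\|e_t\|^2\le\mathbb E\operatorname{Tr}\Big[D\Big(Y+\sum_tH_t\Big)\Big]\le\sum_iD_{ii}\gamma_i. \tag{13}$$

**Part (a).** Take $Y=\operatorname{diag}(\gamma_i/2)$ and $D=\operatorname{diag}(2B_i/\gamma_i^2)$. This is Algorithm 2. Since $(H_t)_{ii}=\gamma_i\|z_i^{(t)}\|^2/(2B_i)$, condition (12) holds. The bound (13) equals $2\sum_iB_i/\gamma_i$.

**Part (b).** In the definition of $\mathrm{OPT}(A)$, take the differences to be the columns of $A^{1/2}$, and substitute $\Sigma=A^{1/2}X^{-1}A^{1/2}$. This gives

$$\mathrm{OPT}(A)=\min\{\operatorname{Tr}(AX^{-1}):X\succ0,\ X_{ii}\le\gamma_i\}.$$

At the minimizer, the Lagrange conditions give $A=X\Lambda X$ with $\Lambda$ diagonal. Since $A\succ0$, all multipliers are positive. Hence $X_{ii}=\gamma_i$ and $\mathrm{OPT}(A)=\sum_i\Lambda_{ii}\gamma_i$.

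Take $Y=X/2$ and $D=2\Lambda$. Then $\mathcal H(A)=X/2$, so $Y+\sum_tH_t\preceq X$, and (12) holds. The bound (13) equals $2\,\mathrm{OPT}(A)$.

**Sharpness.** Unit optimizers satisfy the hypothesis of (a) with $B_i=T$. In Theorem 4.1, take $\sigma=1$ and $\alpha_t=j/T$, where $j=T-t+1$. Then $w_t=(2-1/j)/T$. Cauchy–Schwarz and (5) give

$$(\gamma+o(1))\sum_t(\nu_t+1+\sqrt T)^2\ge\Big(\sum_t\sqrt{w_t}\Big)^2=\frac1T\Big(\sum_{j=1}^T\sqrt{2-1/j}\Big)^2 .$$

Let $m\to\infty$ and then $\gamma\to0$. Any constant valid in (a) must be at least

$$\Big(\frac1T\sum_{j=1}^T\sqrt{2-1/j}\Big)^2,$$

which tends to $2$ as $T\to\infty$.

Finally, a generator for $Tm$ scalar rounds yields one for $T$ rounds in $\mathbb R^m$, by feeding it the rows of each $Z_t$ in turn. This changes neither the sums $\sum_t\|z_i^{(t)}\|^2$ nor the total noise. The constant is therefore sharp for $d=1$ as well. ∎
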